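# The price of pruning a single tree: exact exponents for classification trees with hyperplane splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk bounds for pruning compare the selected classification tree with other subtrees of the initial tree. We determine how far the subtrees of the best possible initial tree can lag behind unrestricted trees. For hyperplane splits in $\mathbb R^d$, every distribution admits one (possibly infinite) tree that contains, for all $k$ at once, a subtree with $O(k^{c_d})$ leaves whose risk matches that of every $k$-leaf tree, up to an arbitrarily small tolerance. Here
$$c_d=\min_{\lambda\ge1}\ \sum_{l=0}^{d-1}\lambda^{1-l},$$
which equals $1,\ 2,\ 3,\ 3.61\ldots,\ 3.83\ldots$ in dimensions one to five and increases to $4$. No smaller exponent works for all distributions. We also find the exact exponent for any fixed number of initial trees.

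Suppose that $d\ge2$ and that $k$-leaf trees achieve excess risk $O(k^{-s})$. If splits are never withdrawn, the best rate that square root penalized pruning can guarantee is $n^{-s/(2s+c_d)+o(1)}$. Regrowing the tree gives $n^{-s/(2s+1)+o(1)}$. For axis-parallel trees, the size exponent is $2$ in the plane and tends to $4$ with the dimension.

**Key words and phrases:** Classification trees, pruning, nested partitions, complexity regularization, rates of convergence, online bidding.

## 1 Introduction

Consider a random pair $(X,Y)\in\mathbb R^d\times\{0,1\}$ with distribution $P$. A rule $f:\mathbb R^d\to\{0,1\}$ has risk $R(f)=\mathbb P\{f(X)\ne Y\}$. We write $R^*$ for the Bayes risk and $\mathcal E(f)=R(f)-R^*$ for the excess risk.

Since the work of Breiman, Friedman, Olshen and Stone [3], the usual way to obtain a tree-structured rule has been to grow one large tree and then choose among its subtrees. That one tree supplies the candidates of every size. Nobel [14] analyzed the second step for trees with hyperplane splits. He showed that a penalty proportional to the square root of the size achieves, essentially, the best balance of approximation and estimation error available among the subtrees of the initial tree.

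This leaves open how good those subtrees can be. One would like them to compete with all trees of comparable size. Greedy growing does not ensure this, but one might blame the greedy search and hope that every distribution has an ideal tree, whose prunings are nearly optimal at every size.

We show that in dimension two or more there need be no such tree, and we find the exact polynomial loss. Matching all trees with $k$ leaves can require subtrees with $k^{c_d-o(1)}$ leaves, and $O(k^{c_d})$ leaves always suffice. The lower bound involves no computational assumption, and it holds even if the tree is grown with full knowledge of $P$.

The loss has a statistical consequence. A procedure that only adds splits as data arrive, and then applies the pruning scheme of [14], can be polynomially slower than one that regrows its tree. We determine the best exponent in its rate of convergence.

### 1.1 Outline

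Section 2 fixes notation and bounds the size of an overlay of trees. Section 3 reviews earlier work and states the upper and lower bounds, Theorems 1 and 2. Section 4 treats rates of convergence of pruned trees. The remaining proofs are in Section 5.

## 2 Preliminaries

### 2.1 Trees and Subtrees

A *tree* is a rooted binary tree, finite or infinite, in which each node has zero or two children and carries a cell. The root cell is $\mathbb R^d$. The cell of an internal node is divided between its children by a closed halfspace and its complement. These are the splits produced by the test vectors of [14], and all cells are convex. A tree is *axis-parallel* if each split depends on one coordinate.

A *classification tree* is a finite tree with a label at each leaf. We identify it with the rule it computes and write $|S|$ for its number of nodes. A *subtree* $S\preceq T$ has the same root as $T$ and inherits its splits. Its labels are arbitrary.

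We will use the following fact repeatedly. A finite union of finite subtrees of $T$ is a subtree, it has no more leaves than they have in total, and its cells are the nonempty intersections of their cells.

**Definition:** Let $\mathbf T=(T^1,\dots,T^M)$ be a family of trees. For real $k\ge1$ put
$$e_k(P)=\inf\{\mathcal E(S): S\text{ has at most }k\text{ leaves}\},$$
$$e_k(P,\mathbf T)=\min\{\mathcal E(S): S\text{ has at most }k\text{ leaves and }S\preceq T^m\text{ for some }m\}.$$
For $s>0$, let $\mathcal A_s$ be the set of distributions with $e_k(P)=O(k^{-s})$.

### 2.2 Overlays

The *overlay* of finite trees $S_1,\dots,S_q$ is built by attaching a copy of $S_2$ to every leaf of $S_1$, then a copy of $S_3$ to every new leaf, and so on. Tests that do not divide the current cell are skipped. The leaves of the overlay correspond to the nonempty intersections of one leaf cell from each $S_i$. It can therefore be labeled to compute any $S_i$, and it contains the overlay of $S_1,\dots,S_{q-1}$ as a subtree.

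The next bound says that, in $\mathbb R^d$, only $d$ of the sizes multiply. The argument is the lexicographic one used for the fractional Helly theorem [13, Section 8.1].

**Proposition 1** *If $S_i$ has at most $k_i$ leaves, then the number of leaves of the overlay is at most*
$$\sum_{I\subseteq\{1,\dots,q\},\ |I|\le d}\ \prod_{i\in I}k_i\ \le\ \prod_{l=0}^{d-1}\Big(1+\sum_{1\le i\le q-l}k_i\Big).$$

**Proof:** Choose one point in each leaf cell of the overlay. Replace each leaf cell of each $S_i$ by the convex hull of the chosen points that it contains. Hulls belonging to the same $S_i$ are disjoint. Distinct leaves of the overlay give distinct tuples $(K_1,\dots,K_q)$ of hulls with nonempty compact intersection.

Let $z$ be the lexicographically smallest point of such an intersection. The set of points lexicographically smaller than $z$ is convex and misses $\bigcap_i K_i$. By Helly's theorem, it misses $\bigcap_{i\in I}K_i$ for some $I$ with $|I|\le d$. Thus $(K_i)_{i\in I}$ determines $z$, and by disjointness $z$ determines the whole tuple. This gives the first bound. For the second, list $I$ as $i_0>i_1>\cdots$ and note that $i_l\le q-l$. ∎

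## 3 The Best Possible Initial Tree

### 3.1 Earlier Work

The analyses of pruning by Nobel [14] and Gey [10] measure performance against subtrees of the tree that was grown. Scott [15] showed that subadditive penalties, including the square root, select members of the CART pruning sequence. Guarantees against larger families are available for methods that optimize over all dyadic trees [16] or all trees of a given size [17]. The trees that these methods select at different sizes need not be nested.

Other work concerns particular growing rules. Examples are the bounds for greedy oblique trees in [4] and the lower bounds for top-down heuristics in [2]. We know of no earlier determination of the loss that is common to all growing rules.

Analogous questions have been studied for squared error source coding, where successive refinement costs at most half a bit per sample [11], and for hierarchical clustering [6, 1]. The standard tool for clustering is doubling, formalized as online bidding in [5], where the optimal deterministic ratio is $4$. Its version for $M$ processors has optimal ratio $(M+1)^{1+1/M}/M$; see [12].

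We borrow this tool and apply it to the logarithm of the tree size. Proposition 1 leads to a different bidding problem, in which only the last $d$ bids are paid for. The main work is to show that no tree can do better than a bidding strategy.

### 3.2 Main Results

For integers $d,M\ge1$ define
$$c(d,M)=\min_{\lambda\ge1}\ \sum_{l=0}^{d-1}\lambda^{1-lM},\qquad c_d=c(d,1).\tag{1}$$
As $d\to\infty$, $c(d,M)$ increases to $\min_{\lambda>1}\lambda/(1-\lambda^{-M})=(M+1)^{1+1/M}/M$, which is at most $4$.

**Theorem 1** *Let $c=c(d,M)$. There is a constant $C$, depending only on $d$ and $M$, with the following property. For every $P$ and every nonincreasing sequence $\epsilon_k>0$, there is a family $\mathbf T$ of $M$ trees such that*
$$e_{Ck^{c}}(P,\mathbf T)\le e_k(P)+\epsilon_k\qquad\text{for all integers }k\ge1.$$

**Theorem 2** *For every $d\ge1$ and $s>0$ there is a distribution $P\in\mathcal A_s$ with the following property. Given $M\ge1$, $u>s/c(d,M)$ and $k_0\ge1$, there is a finite $k_1$ such that every family $\mathbf T$ of $M$ trees satisfies*
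$$e_k(P,\mathbf T)\ge k^{-u}\qquad\text{for some }k\in[k_0,k_1].\tag{2}$$
*One may require either that $X$ has a bounded density on the unit cube and $R^*=0$, or that $X$ is uniform on the unit cube.*

The two theorems match. Suppose that Theorem 1 held with an exponent $a<c(d,M)$, even with a constant factor multiplying its right side. Taking $\epsilon_k=k^{-s}$ would give $e_k(P,\mathbf T)=O(k^{-s/a})$ for the distribution of Theorem 2, contrary to (2).

The range $[k_0,k_1]$ does not depend on the trees, so (2) also constrains trees that are random or grown from data. Since $c(d,M)>1$ for $d\ge2$, no fixed number of initial trees removes the polynomial loss. In the plane a second tree does not change the exponent at all, as $c(2,2)=c(2,1)=2$.

**Proposition 2** *Redefine $e_k(P)$ and $\mathcal A_s$ using only axis-parallel trees.*

*(a) Theorem 1 holds with axis-parallel $\mathbf T$.*

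*(b) For $d=2$ and $M=1$, Theorem 2 holds.*

*(c) For $M=1$ and each $0<a<4$, Theorem 2 holds with $a$ in place of $c_d$ for all sufficiently large $d$.*

The examples in Theorem 2 have either a nonuniform density or noisy labels. A polynomial loss remains when both features are absent.

**Proposition 3** *Let $\varphi=(1+\sqrt5)/2$ and $s>0$. There is a distribution $P$, with $X$ uniform on the unit square and $R^*=0$, such that axis-parallel trees with $k$ leaves achieve risk $O(k^{-s})$, while no tree $T$ satisfies $e_k(P,T)=O(k^{-u})$ for any $u>s/\varphi$.*

**Remark:** The results of this section also hold for regression trees under squared loss, with the noiseless examples in the lower bounds. The proof of Theorem 1 does not depend on the loss. For $Y\in\{0,1\}$, the squared error of a predictor is at least a quarter of the risk of its rounding, and the squared error of a classification rule equals its risk.

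We do not determine the exact exponent for axis-parallel trees in a fixed dimension $d\ge3$, nor in the setting of Proposition 3.

## 4 Rates of Convergence of Pruned Trees

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, and let $\hat R_n$ be the empirical risk of the first $n$ pairs. When the same data are used for growing and pruning, the scheme of [14] selects
$$\hat T_n\in\arg\min_{S\preceq T_n}\big[\hat R_n(S)+\Delta(|S|,n)\big],\qquad
\Delta(k,n)=\sqrt{32\,\frac{kd\log n+k\log2+2\log k}{n}},\tag{3}$$
where $S$ ranges over the finite subtrees of the initial tree $T_n$. We allow $T_n$ to have any size, and to depend on the data, on $P$ and on auxiliary randomness. All selections are assumed measurable.

**Definition:** The initial trees are *nested* if $T_n\preceq T_{n+1}$ for all $n$, with probability one.

A fixed tree gives a nested sequence. So does any streaming method that never withdraws a split, such as the Hoeffding tree of Domingos and Hulten [8].

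**Theorem 3** *Let $d\ge2$, $s>0$ and $\rho_d=s/(2s+c_d)$, and let $\hat T_n$ be given by (3).*

*(A) If $T_n$ minimizes the criterion in (3) over all classification trees, then for every $P\in\mathcal A_s$,*
$$\mathrm E\,\mathcal E(\hat T_n)=O\big((\log n/n)^{s/(2s+1)}\big).$$

*(B) Every $P\in\mathcal A_s$ admits a fixed initial tree for which*
$$\mathrm E\,\mathcal E(\hat T_n)=O\big((\log n/n)^{\rho_d}\big).$$
*If $d$ is $2$ or $3$, there are nested initial trees, with $T_n$ depending only on $s$ and the first $n$ observations, that give the rate $O(n^{-\rho_d}\sqrt{\log n})$ for every $P\in\mathcal A_s$.*

*(C) For the distribution $P\in\mathcal A_s$ of Theorem 2, every nested sequence of initial trees, and every $\rho>\rho_d$,*
$$\limsup_{n\to\infty}\ n^{\rho}\,\mathrm E\,\mathcal E(\hat T_n)=\infty.$$

For example, when $d=3$ and $s=1$, regrowing gives the exponent $1/3$, while the best exponent that nested trees can guarantee is $1/5$. Part (C) concerns the actual risk of the scheme (3). Its proof is a converse to the oracle inequality: if the pruned trees converge quickly, then the union of the initial trees must have small, accurate subtrees.

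## 5 Derivations

### 5.1 Proof of Theorem 1

Let $\lambda$ attain the minimum in (1), and suppose first that $\lambda>1$. Put $x_i=2^{\lambda^i}$ for $i\in\mathbb Z$. For $i\ge0$, choose a classification tree $S_i$ with at most $x_i$ leaves such that
$$\mathcal E(S_i)\le e_{x_i}(P)+\epsilon_{\lfloor x_i\rfloor}.$$
Let $T^m$ be the increasing union of the successive overlays of the trees $S_i$ with $i\equiv m\pmod M$.

For $i\ge0$ we have $x_{i+1}/x_i\ge2^{\lambda-1}>1$. Hence there is a constant $C_0$ with $1+\sum_{0\le i'\le i}x_{i'}\le C_0x_i$ for every $i\in\mathbb Z$.

Given $k$, let $i\ge0$ be the least index with $x_i\ge k$. Then $x_{i-1}\le2k$. By Proposition 1, the overlay that ends with $S_i$ has at most
$$C_0^d\prod_{l=0}^{d-1}x_{i-lM}=C_0^d\,x_{i-1}^{\,c}\le C_0^d(2k)^c$$
leaves. Labeled to compute $S_i$, it has excess risk at most $e_k(P)+\epsilon_k$.

If $\lambda=1$, then $c=d$. In this case take $x_i=2^i$ and overlay all the $S_i$ in one tree. Proposition 1 gives at most $(2x_i)^d\le(4k)^d$ leaves.

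Overlays use only the splits of the $S_i$, so Proposition 2(a) follows as well. ∎

### 5.2 Convex Cells and Stripes

The lower bound uses a sequence of finer and finer stripe patterns in different directions. The distribution is arranged so that each pattern is a better rule than the one before. We first show that an accurate convex cell must be thin across one of the patterns.

Let $\sigma$ be the function of period one that equals $1$ on $[0,1/2)$ and $0$ on $[1/2,1)$. For a bounded set $U$ and $\xi\in\mathbb R^d$, put
$$\operatorname{wid}(U,\xi)=\sup_{x,y\in U}\langle\xi,x-y\rangle.$$

**Lemma 1** *For each $J$ and $d$ there are constants $H,W\ge1$ and $\beta>0$ with the following property. Let $1\le p\le J$, let $\zeta_1,\dots,\zeta_p\in\mathbb R^d$, and let $U$ be a bounded convex set of positive volume. Then at least one of the following holds.*

*(i) There are integers $z_1,\dots,z_p\in[-H,H]$, not all zero, such that $\operatorname{wid}(U,\sum_i z_i\zeta_i)\le W$.*

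*(ii) For both $y=0$ and $y=1$, the set $\{x\in U:\sigma(\langle\zeta_i,x\rangle)=y\text{ for all }i\}$ has volume at least $\beta\operatorname{vol}(U)$.*

**Proof:** Let $Z$ be uniform on $U$, let $\xi\ne0$, and put $w=\operatorname{wid}(U,\xi)$. By Brunn's theorem, the density of $\langle\xi,Z\rangle$ is unimodal. Its maximum is at most $d/w$, because the closure of $U$ contains the two cones that join a largest section to the points extreme in the directions $\pm\xi$. The density therefore has total variation at most $2d/w$, and integration by parts gives
$$\big|\mathrm E\,e^{2\pi\mathrm i\langle\xi,Z\rangle}\big|\le d/w.\tag{4}$$

Put $\beta=2^{-J-3}$. On the torus $\mathbb R^p/\mathbb Z^p$, choose a continuous function that lies below the indicator of $[0,1/2)^p$ and has integral at least $4\beta$. Approximate it uniformly within $\beta$ by a real trigonometric polynomial, and subtract $\beta$. The result $g$ lies below the indicator and has constant coefficient at least $2\beta$. Its translate by $(1/2,\dots,1/2)$ has the same properties for $[1/2,1)^p$.

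Let $H$ bound the degrees of these polynomials for all $p\le J$, and let $B\ge1$ bound the sums of the absolute values of their coefficients. Set $W=dB/\beta$. If (i) fails, then (4) gives
$$\mathrm E\,g\big(\langle\zeta_1,Z\rangle,\dots,\langle\zeta_p,Z\rangle\big)\ge2\beta-Bd/W=\beta,$$
and likewise for the translate. This is (ii). ∎

### 5.3 From Trees to Bids

**Definition:** A *design* consists of numbers $1=t_1<\dots<t_J$ and nonzero vectors $v_1,\dots,v_J\in\mathbb R^d$ with nonnegative integer entries. It is *$(a,M)$-feasible* if there are indices $w(j)\in\{j,\dots,J\}$ and colors $m(j)\in\{1,\dots,M\}$ such that
$$\sum_{w\in I}t_w\le a\,t_j\tag{5}$$
for every $j$ and every set $I\subseteq\{w(i):i\le j,\ m(i)=m(j)\}$ whose vectors $(v_w)_{w\in I}$ are linearly independent.

Informally, accuracy level $j$ is reached in tree $m(j)$ by cutting out pattern $w(j)$. The left side of (5) is the logarithmic size that this tree has accumulated.

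Given a design and a large number $N$, put $k_j=\lceil N^{t_j}\rceil$ and $f_j(x)=\sigma(k_j\langle v_j,x\rangle)$. In the cube $Q=[0,1)^d$ define
$$A_j^y=\{x\in Q:f_i(x)=y\text{ for all }i\ge j\},\qquad
\operatorname{err}_j(f)=\sum_{y=0,1}\operatorname{vol}\{x\in A_j^y:f(x)\ne y\}.$$
Note that $A_j^y\subseteq A_J^y$, and that $\operatorname{err}_j(f_i)=0$ whenever $i\ge j$.

**Lemma 2** *For every design and every $\eta>0$, there are $\kappa>0$ and $N_0$ such that the following holds for all $N\ge N_0$, $0<a\le4$ and $M\ge1$. Suppose that a family of $M$ trees contains, for each $j$, a subtree $S_j$ with at most $k_j^a$ leaves and $\operatorname{err}_j(S_j)\le\kappa$. Then the design is $(a+\eta,M)$-feasible.*

**Proof:** Take $H,W,\beta$ from Lemma 1 and put $\kappa=\beta/(4J)$. All cells below are intersected with $Q$. Call a set $U\subseteq Q$ *$w$-thin* if $\operatorname{wid}(U,\xi)\le W$ for some
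$$\xi=\sum_{i\le w}z_ik_iv_i,\qquad z_i\in\mathbb Z\cap[-H,H],\quad z_w\ne0.$$
Subsets of a $w$-thin set are $w$-thin.

*Step 1: thinness at several levels forces small volume.* Suppose that $U$ is $w$-thin, with vector $\xi_w$, for every $w\in I$, and that $(v_w)_{w\in I}$ is independent. Complete these vectors to a basis by coordinate vectors. Form the matrix whose rows are the $\xi_w/k_w$ and the added coordinate vectors.

As $N\to\infty$ we have $\xi_w/k_w=z_wv_w+o(1)$, so the determinant is within $o(1)$ of a nonzero integer. There are finitely many choices of $I$ and of the coefficients. Hence, for large $N$, the determinant has absolute value at least $1/2$ in every case. The matrix maps $U$ into a box with sides $W/k_w$, $w\in I$, and remaining sides $1$. Therefore
$$\operatorname{vol}(U)\le2W^d\prod_{w\in I}k_w^{-1}.\tag{6}$$

*Step 2: choice of a point.* Apply Lemma 1 to the vectors $k_iv_i$, $i\ge j$. A leaf cell $U$ of $S_j$ that is not $w$-thin for any $w\ge j$ contributes at least $\beta\operatorname{vol}(U)$ to $\operatorname{err}_j(S_j)$, whatever its label. Such cells have total volume at most $1/(4J)$.

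Let $m(j)$ be the index of the tree containing $S_j$. Let $S_j'$ be the union of the $S_i$ with $i\le j$ and $m(i)=m(j)$. It has at most $Jk_j^a$ leaves. Its leaf cells of volume less than $1/(4J^2k_j^a)$ therefore have total volume at most $1/(4J)$.

Summing over $j$, the exceptional cells of both kinds cover at most half of $Q$. So there is a point $x$ such that, for every $j$, its cell in $S_j$ is $w(j)$-thin for some $w(j)\ge j$, and its cell in $S_j'$ has volume at least $1/(4J^2k_j^a)$.

*Step 3: feasibility.* The cell of $x$ in $S_j'$ is $w(i)$-thin for every $i\le j$ with $m(i)=m(j)$. For $I$ as in (5), inequality (6) and the bound $k_j\le2N^{t_j}$ give
$$N^{\sum_{w\in I}t_w}\le8J^2W^dk_j^a\le128J^2W^dN^{at_j}.$$
If $N^\eta\ge128J^2W^d$, then $\sum_{w\in I}t_w\le at_j+\eta\le(a+\eta)t_j$. ∎

The next lemma places a sequence of designs in a single distribution.

**Lemma 3** *Given $s>0$ and a sequence of designs indexed by $q\ge1$, there is a distribution $P$, of either type described in Theorem 2, with the following properties.*

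*(i) Excess risk $O(k^{-s})$ is achieved by $k$-leaf trees whose splits are normal to vectors of the designs or to the first coordinate axis.*

*(ii) Suppose that $0<a\le4$ and that only finitely many of the designs are $(a,M)$-feasible. Then for every $u>s/a$ and every $k_0$, there is a finite $k_1$ such that (2) holds for all families of $M$ trees.*

**Proof:** Apply Lemma 2 to design $q$ with $\eta=1/q$, and call the resulting constant $\kappa_q$. Let $J_q$ be the length of the design, and let $V_q$ be the largest $\ell_1$ norm of its vectors. For a base $N_q$, write $k_{q,j}$ for the frequencies and put $L_{q,j}=3V_qk_{q,j}$. Choose $N_1,N_2,\dots$ in turn, so large that Lemma 2 applies and the following conditions hold:

1. The numbers $L_{q,j}$, in lexicographic order of $(q,j)$, at least double at each step.
2. $N_q\ge1+\sum_{q'<q}L_{q',J_{q'}}$.
3. $2^{-q}(3V_q)^{-s}\kappa_q\ge N_q^{-1/q}$.

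Place construction $q$ in the slab $[2^{-q},2^{1-q})\times[0,1)^{d-1}$ by an affine change of the first coordinate. This rescales the first entry of each normal vector, and the normals in (i) are understood after this change. Coordinate directions are preserved.

Give $X$ the density proportional to the bounded function
$$h=\sum_{q,j}L_{q,j}^{-s}\,\mathbf 1_{A_{q,j}^0\cup A_{q,j}^1},$$
and let $Y=f_{q,J_q}(X)$ on slab $q$. Then $R^*=0$, and for some constant $b>0$,
$$\mathcal E(f)=b\sum_{q,j}2^{-q}L_{q,j}^{-s}\operatorname{err}_{q,j}(f).\tag{7}$$
Alternatively, let $X$ be uniform, and let $Y$ equal $f_{q,J_q}(X)$ with conditional probability $(1+h(X)/\sup h)/2$. Then (7) holds with a different constant $b$. Only (7) is used below.

To prove (i), separate the first $q$ slabs. Compute $f_{q',J_{q'}}$ on each slab $q'<q$ and $f_{q,j}$ on slab $q$, and use one leaf for the remainder. The pattern $f_{q,j}$ has at most $2V_qk_{q,j}$ stripes. By condition 2,ity the tree has at most $L_{q,j}$ leaves.

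For this tree, all terms of (7) up to and including $(q,j)$ vanish. By condition 1, its excess risk is $O(L_+^{-s})$, where $L_+$ is the successor of $L_{q,j}$. The tree thus serves for every $k\in[L_{q,j},L_+)$.

To prove (ii), take $q$ large and apply Lemma 2 with exponent $a-1/q$ to the trees restricted to slab $q$. For every $\mathbf T$ there is a $j$ such that all subtrees with at most $k=k_{q,j}^{a-1/q}$ leaves have $\operatorname{err}_{q,j}>\kappa_q$. By (7) and condition 3,
$$e_k(P,\mathbf T)\ge b\,k_{q,j}^{-s-1/q}.$$
Since $ua>s$ and $k_{q,j}\ge N_q\to\infty$, the right side is at least $k^{-u}$ for all large $q$, uniformly in $j$ and $\mathbf T$. For large $q$ we also have $k\ge k_0$. Fix one such $q$ and take $k_1=k_{q,J_q}^{\,a}$. ∎

### 5.4 Proofs of Theorem 2 and Proposition 2

It remains to find infeasible designs. The following lemma is an instance of the principle that geometric sequences are extremal in search problems; compare [9].

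**Lemma 4** *Let $a<c(d,M)$. Suppose that $0<b_0<b_1<\dots<b_L$ and that the indices $1,\dots,L$ are colored with $M$ colors. Let $\pi(p)$ be the nearest index before $p$ with the same color, if there is one. Suppose that*
$$\sum_{l=0}^{d-1}b_{\pi^l(p)}\le a\,b_{p-1},\qquad1\le p\le L,\tag{8}$$
*where undefined terms are omitted. Then $b_L/b_0$ is bounded by a constant that depends only on $a$, $d$ and $M$.*

**Proof:** Put $y_p=\log b_p$ and $D=y_L-y_0$. By (8), each increment $y_p-y_{p-1}$ is at most $\log4$, so it suffices to bound $L$.

Let $G$ be the set of $p$ for which all $d$ terms in (8) are defined. Then $|G|\ge L-Md$, and we may assume that $G$ is nonempty. We have
$$\sum_{p\in G}(y_p-y_{p-1})\ge D-Md\log4,\qquad
\sum_{p\in G}(y_p-y_{\pi^l(p)})\le lMD.$$
For the second inequality, note that the consecutive gaps within one color sum to at most $D$, and that each gap is counted at most $l$ times.

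Divide (8) by $b_{p-1}$, average over $G$, and apply Jensen's inequality for each $l$. With $\lambda=e^{D/|G|}\ge1$, this gives
$$a\ \ge\ \sum_{l=0}^{d-1}\exp\Big(\frac1{|G|}\sum_{p\in G}(y_{\pi^l(p)}-y_{p-1})\Big)
\ \ge\ 4^{-Md/|G|}\sum_{l=0}^{d-1}\lambda^{1-lM}\ \ge\ 4^{-Md/|G|}\,c(d,M).$$
Since $a<c(d,M)$, this bounds $|G|$, and hence $L$. ∎

**Proof of Theorem 2:** Let design $q$ have
$$J=q^2,\qquad t_j=(1+1/q)^{j-1},\qquad v_j=(1,j,\dots,j^{d-1}).$$
Any $d$ or fewer of these vectors are linearly independent.

Suppose that the design is $(a,M)$-feasible. Define $j_1=1$ and $j_{p+1}=w(j_p)+1$, stopping at the first $L$ with $w(j_L)=J$. Give $p$ the color $m(j_p)$, and put
$$b_p=t_{w(j_p)},\qquad b_0=(1+1/q)^{-1}.$$
The indices $w(j_p)$ increase strictly, and $t_{j_p}=(1+1/q)b_{p-1}$. Therefore (5) yields (8) with the constant $a(1+1/q)$. Moreover,
$$b_L/b_0=(1+1/q)^{q^2}\ge2^q.$$

If $a<c(d,M)$, then for large $q$ the constant $a(1+1/q)$ is at most a fixed number smaller than $c(d,M)$. Lemma 4 then rules out feasibility for all large $q$. Finally, apply Lemma 3 and choose $a$ with $s/u<a<c(d,M)$. The designs, and hence $P$, do not depend on $M$ or $u$. ∎

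**Proof of Proposition 2:** Part (a) was proved in Section 5.1.

For (b), keep the numbers $t_j$ above. Let $v_j=(1,0)$ for $j<J$, and let $v_J=(0,1)$. Suppose that design $q$ is $(a,1)$-feasible with $a<2$, and form the sequence $b_p$ as before. For large $q$ we have $b_1\le a<t_J$, so $L\ge2$. The vectors belonging to $b_{L-1}$ and $b_L$ are independent. Hence (5) gives
$$2b_{L-1}<b_{L-1}+b_L\le a(1+1/q)\,b_{L-1},$$
which fails for large $q$. Apply Lemma 3.

For (c), choose $d_0$ with $c_{d_0}>a$. The proof of Theorem 2 gives a value $q_0$ such that the numbers $t_j$ of design $q_0$ cannot belong to an $(a,1)$-feasible design in which any $d_0$ or fewer vectors are independent. For $d\ge q_0^2$, let $v_j$ be the $j$th coordinate vector. Apply Lemma 3 to the sequence that repeats this one design. ∎

### 5.5 Proof of Proposition 3

*The construction.* For a large integer $k$, let $r=\lceil k^{\varphi-1}\rceil$, $\mu=r^{-s}$ and $\tau=\mu/r$. In the unit square, consider the bands
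$$B_i=[0,1)\times[i/r,\ i/r+\tau),\qquad0\le i<r,$$
which have total area $\mu$. Use the label $\sigma(kx_1)$ outside the bands, and the label $\sigma(k(x_2-i/r)/\tau)$ on $B_i$. An axis-parallel tree with $2k$ leaves errs only on the bands, and one with $4rk$ leaves is exact.

Choose integers $k_q$, with associated numbers $r_q$, such that $k_{q+1}\ge2r_qk_q$ and $\sum_qk_q^{-s}\le1$. Place affine copies of the corresponding patterns in consecutive horizontal slabs of heights $k_q^{-s}$, and label the rest of the square $0$.

Then $O(k_q)$ leaves achieve risk $O((r_qk_q)^{-s})$, and $O(r_qk_q)$ leaves achieve risk $O(k_{q+1}^{-s})$. This gives the stated rate for axis-parallel trees.

*The lower bound.* Suppose that some tree $T$ achieves an exponent $u>s/\varphi$, and fix $a$ with $s/u<a<\varphi$. Rescale slab $q$ to the unit square, intersect all cells with it, drop the subscript $q$, and let $q\to\infty$. Then $T$ has a subtree $S_1$ with at most $k^a$ leaves that errs on area $o(1)$. It also has a subtree $S_2$ with at most $(rk)^a$ leaves that errs on area $o(\mu)$.

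Take $W$ from Lemma 1 with $J=1$. Call a leaf cell of $S_1$ *narrow* if its horizontal width is at most $W/k$. The rule $S_1$ differs from $\sigma(kx_1)$ on area at most $\mu+o(1)=o(1)$. By Lemma 1, the narrow cells therefore have total area $1-o(1)$.

The length of the horizontal section of a narrow cell $U$ is a unimodal function of the height, with total variation at most $2W/k$. For $y\in[0,\tau)$, its average over the heights $y+i/r$ thus differs from its integral by at most $2W/(kr)$. Averaging over $y$ gives
$$\mu^{-1}\operatorname{vol}\Big(U\cap\bigcup_iB_i\Big)\ge\operatorname{vol}(U)-\frac{2W}{kr}.$$
There are at most $k^a=o(kr)$ narrow cells, so they cover a fraction $1-o(1)$ of the bands.

For a leaf cell $V$ of $S_2$, call a nonempty set $V\cap B_i$ *flat* if its height is at most $W\tau/k$. By Lemma 1, the flat sets also cover a fraction $1-o(1)$ of the bands. When $k>W$, each $V$ gives at most two flat sets, since a convex set that meets three bands spans the full height of the middle one.

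Consequently, an area of at least $\mu/2$ is covered by sets $U\cap V\cap B_i$ with $U$ narrow and $V\cap B_i$ flat. Each such set has area at most $W^2\tau/k^2$. It follows that there are at least $rk^2/(4W^2)$ nonempty intersections $U\cap V$.

These intersections are leaf cells of the union of $S_1$ and $S_2$, so
$$\frac{rk^2}{4W^2}\le k^a+(rk)^a.$$
The left side has order $k^{\varphi+1}=k^{\varphi^2}$ and the right side has order $k^{a\varphi}$. This contradicts $a<\varphi$. ∎

### 5.6 Proof of Theorem 3

We use the Vapnik–Chervonenkis inequality [7, Theorem 12.6]: if a class of rules induces at most $K$ labelings of any $n$ points, then
$$\mathbb P\Big\{\sup_f|\hat R_n(f)-R(f)|>\epsilon\Big\}\le8Ke^{-n\epsilon^2/32}.$$

A tree with $k$ nodes has one of at most $2^k$ shapes and at most $2^k$ labelings. Each of its fewer than $k/2$ tests divides $n$ given points in at most $2n^d$ ways. Hence $K\le8^kn^{kd/2}$ for the class of $k$-node trees.

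Let $\Omega_n$ be the event that $|\hat R_n(S)-R(S)|\le0.9\,\Delta(|S|,n)$ for all classification trees $S$. Since $d\ge2$,
$$\mathbb P(\Omega_n^c)\le8\sum_{k\ge1}\big(8n^{-0.31d}\big)^k=O(n^{-0.62}).\tag{9}$$
On $\Omega_n$, the definition (3) gives, for every finite $S\preceq T_n$,
$$\mathcal E(\hat T_n)+0.1\,\Delta(|\hat T_n|,n)\le\mathcal E(S)+1.9\,\Delta(|S|,n).\tag{10}$$
Note also that $\Delta(k,n)=O(\sqrt{k\log n/n})$, uniformly in $k$.

**Part (A).** Here $\hat T_n$ minimizes the criterion over all classification trees, so (10) holds for every $S$. Choose $S$ with at most $k=\lceil(n/\log n)^{1/(2s+1)}\rceil$ leaves and excess risk $O(k^{-s})$. Then take expectations, using (9).

**Part (B).** Take the tree of Theorem 1 with $M=1$ and $\epsilon_k=k^{-s}$. By (9) and (10),
$$\mathrm E\,\mathcal E(\hat T_n)=O\Big(k^{-s}+\sqrt{k^{c_d}\log n/n}+n^{-0.62}\Big).$$
The choice $k=\lceil(n/\log n)^{1/(2s+c_d)}\rceil$ proves the first assertion.

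For the second, put $x_i=2^i$ and $n_i=\lceil x_i^{2s+1}\rceil$ for $i\ge0$. Let $S_i$ minimize $\hat R_{n_i}$ among trees with at most $x_i$ leaves, and let $T_n$ be the overlay of the $S_i$ with $n_i\le n$. These trees are nested.

On $\Omega_{n_i}$ we have $\mathcal E(S_i)\le e_{x_i}(P)+1.8\,\Delta(2x_i,n_i)$, so
$$\mathrm E\,\mathcal E(S_i)=O\big(x_i^{-s}\sqrt{\log n_i}\big).$$
Given $n$, take the largest $i$ with $x_i\le n^{1/(2s+d)}$. Then $n_i\le n$. By Proposition 1, a subtree of $T_n$ with at most $(2x_i)^d$ leaves computes $S_i$. Now (10) gives the rate $O(n^{-s/(2s+d)}\sqrt{\log n})$, and $c_d=d$ for $d\le3$.

**Part (C).** Suppose that $\mathrm E\,\mathcal E(\hat T_n)=O(n^{-\rho})$ with $\rho>\rho_d$. Fix $\theta$ with $\rho_d<\theta<\min(\rho,1/2)$. Choose an integer $L\ge3$ with $27L^{\theta-1/2}\le1/2$, and put $n_i=L^i$.

By (9), Markov's inequality and the Borel–Cantelli lemma, with probability one both $\Omega_{n_i}$ and the bound $\mathcal E(\hat T_{n_i})\le n_i^{-\theta}$ hold for all large $i$. Fix such an outcome on which the initial trees are nested, and put $D_i=\Delta(|\hat T_{n_i}|,n_i)$.

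By nestedness, we may take $S=\hat T_{n_i}$ in (10) at time $n_{i+1}$. Since $\Delta(k,Ln)\le\sqrt{2/L}\,\Delta(k,n)$ for $n\ge L$, we obtain
$$D_{i+1}\le10\,n_i^{-\theta}+27L^{-1/2}D_i$$
for large $i$. Multiplying by $n_{i+1}^\theta$ gives
$$n_{i+1}^\theta D_{i+1}\le10L^\theta+\tfrac12\,n_i^\theta D_i.$$
Thus $D_i=O(n_i^{-\theta})$, and therefore $|\hat T_{n_i}|\le n_iD_i^2=O(n_i^{1-2\theta})$.

Every $\hat T_{n_i}$ is a subtree of the single tree $T=\bigcup_nT_n$. Since the $n_i$ grow geometrically and $e_k(P,T)$ is nonincreasing in $k$,
$$e_k(P,T)=O\big(k^{-\theta/(1-2\theta)}\big).$$
But $\theta>\rho_d$ means that $\theta/(1-2\theta)>s/c_d$. This contradicts Theorem 2. ∎
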